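# Counting beyond the tree threshold when the signs are unpredictable

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Ising model on an arbitrary graph of maximum degree $\Delta=b+1$, with arbitrary external fields and couplings of magnitude at most $\beta$. In the worst case, the threshold for approximating its partition function is $b\tanh\beta=1$. We show how this threshold moves when only the signs of the couplings are random. The signs may be biased and dependent. We assume that, given any set of other signs, each sign has mean at most $a$ in absolute value and variance at most $\gamma$.

For fixed $\Delta$ and $(ab+\sqrt{\gamma b})\tanh\beta<1$, we prove strong spatial mixing in mean square and give a deterministic approximation scheme that succeeds with high probability over the signs. For fixed signs this condition is the uniqueness threshold of the regular tree. For unbiased signs it is the spin-glass threshold $b\tanh^2\beta<1$ of the tree, now reached on every graph.

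We also prove a hardness result that matches the algorithm as $\Delta\beta^2\to0$. In particular, let $\beta=K/\Delta$ with $\Delta$ large, and flip each sign of a worst-case instance with probability $p\le\frac12$. Then counting and sampling take polynomial time if $(1-2p)K<1$, while counting is hard unless NP = RP if $(1-2p)K>1$. The counting algorithm extends, with non-sharp constants, to larger spin spaces and many-body interactions.

## 1 Introduction

The Ising model on a graph $G=(V,E)$, with couplings $J$ and fields $h$, gives each $\sigma\in\{\pm1\}^V$ the weight
$$\exp\Big(\sum_{uv\in E}J_{uv}\sigma_u\sigma_v+\sum_{v\in V}h_v\sigma_v\Big).$$
We wish to approximate the total weight $Z$. Suppose that $G$ has maximum degree $\Delta=b+1$ and that $|J_e|\le\beta$, and put $t=\tanh\beta$. Weitz [25] showed that marginals in a two-spin system equal marginals on a tree of self-avoiding walks. For the Ising model this gives a deterministic approximation scheme when $bt<1$ [26], which is the uniqueness condition on the regular tree. When $bt>1$ the antiferromagnetic problem is NP-hard [10, 23].

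The hard instances rely on the contributions of many walks having the same sign. With random signs these contributions should cancel. On the tree they do: the threshold moves to $bt^2=1$ [4, 18], which is also the reconstruction threshold [3]. Thus $\beta$ can be of order $\Delta^{-1/2}$ rather than $\Delta^{-1}$. It is natural to ask whether the tree is still the worst graph in this setting, and how much randomness the signs need before the hardness disappears.

The closest algorithmic results that exploit such cancellation concern random or complete graphs. Liu, Mohanty, Rajaraman and Wu [16] proved rapid mixing for random signs on $G(n,d/n)$ when $\beta\le c/\sqrt d$. Bencs, Huang, Lee, Liu and Regts [2] count up to the reconstruction threshold for the antiferromagnet on random regular graphs. See [5, 11] for the hard-core model on those graphs, and [6, 13] for the Sherrington–Kirkpatrick model.

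The spectral condition of [7] applies to any graph, but on general graphs it does not improve the order $1/\Delta$. Indeed, a graph containing many disjoint copies of $K_{\Delta,\Delta}$ typically has one whose signs all agree. Helmuth, Lee, Perkins, Ravichandran and Wu [14] do treat disorder on arbitrary bounded-degree graphs, with decay coming from strong random fields. Averaging over symmetric couplings to bound correlations is an old idea; see [9], and [17, Appendix E] for a recent edge-by-edge bound in zero field.

In this paper an adversary chooses the graph, the fields and the magnitudes $|J_e|$. The signs are then drawn from any law in which their conditional means are at most $a$ in absolute value and their conditional variances are at most $\gamma$. We give one deterministic recursion, which does not depend on this law and converges exponentially fast whenever
$$\rho:=\big(ab+\sqrt{\gamma b}\,\big)\,t<1. \tag{1}$$

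Three cases show the scope of (1).

- For fixed signs it reads $bt<1$, the worst-case threshold.
- For independent unbiased signs it reads $bt^2<1$. Spin glasses on every bounded-degree graph, in any external field, can therefore be counted up to the spin-glass threshold of the tree.
- If a worst-case instance is perturbed by flipping each sign with probability $p$, as in smoothed analysis [24], then $a=1-2p$. When $\Delta\beta^2$ is small, (1) is close to $a\Delta\beta<1$, and we prove hardness on the other side. This gives a computational phase transition in the noise rate, sharp as the degree grows.

Weitz's tree does not directly exhibit the cancellation. The boundary condition on each of its branches depends on the signs of all the sibling edges, so the errors of different branches need not be orthogonal. We keep his step of splitting a vertex into copies, but we average the logarithm of the partition function over the copies that have not yet been processed. The recursion remains exact, and the coefficient of each sign now depends only on the *earlier* sibling signs. The truncation error is therefore a martingale plus a drift. For unbiased signs, the resulting estimate is a martingale form of Enflo's inequality between the diagonals and the edges of a cube [8].

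Several things are not settled here. We do not find the exact threshold for intermediate bias at a fixed degree. We prove no hardness for unbiased signs. Our sampler needs a stronger condition than (1), although the two agree asymptotically as $\Delta\beta^2\to0$.

## 2 Preliminaries and statement of results

An *instance* is a triple $I=(G,J,h)$, where $G$ is a simple graph on $n$ vertices. Its Gibbs distribution is $\mu$. We write $J_e=\omega_e\beta_e$, with $\omega_e\in\{\pm1\}$ and $\beta_e>0$; edges with zero coupling are deleted. Unless stated otherwise, $G$ has maximum degree at most $\Delta=b+1\ge3$, all $\beta_e\le\beta$, and $G$, $(\beta_e)$ and $h$ are fixed before $\omega$ is drawn. The norm $\|X\|=(\mathbb E X^2)^{1/2}$ refers to the randomness of the couplings.

**Definition 2.1** A law on $\{\pm1\}^E$ is an *$(a,\gamma)$-source* if, for every edge $e$ and every $F\subseteq E\setminus\{e\}$, the conditional mean $m=\mathbb E[\omega_e\mid\omega_F]$ almost surely satisfies $|m|\le a$ and $1-m^2\le\gamma$.

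Fixed signs form a $(1,0)$-source, and uniform signs form a $(0,1)$-source. Fixed signs flipped independently with probability $p\le\frac12$ form a $(1-2p,\,4p(1-p))$-source. For $\gamma=1$ it suffices to check $F=E\setminus\{e\}$, and the definition becomes the strong form [19] of a Santha–Vazirani source [20].

We will repeatedly use two elementary facts. First, after conditioning on some signs of an $(a,\gamma)$-source, the remaining signs again form an $(a,\gamma)$-source. Second, fixing the spin of $u$ to $\tau_u$ is equivalent to deleting $u$ and adding $\tau_uJ_{uv}$ to the field of each neighbor $v$. The new fields are deterministic once we condition on the signs at $u$.

Let $p_v^{\tau}$ be the probability that $\sigma_v=1$ given the configuration $\tau$ on a set $\Lambda\not\ni v$. Our first result is strong spatial mixing in mean square.

**Theorem 2.2** *Let the signs come from an $(a,\gamma)$-source, and let $\rho$ be as in (1). Let $\tau,\tau'$ be fixed configurations on $\Lambda$ that differ only at distance at least $\ell\ge2$ from $v$. Then*
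$$\|p_v^{\tau}-p_v^{\tau'}\|\le\Delta\beta\,\rho^{\ell-2}.$$

**Remark:** The threshold $\rho=1$ is optimal for both fixed and uniform signs. On the regular tree in zero field, the influence of the all-plus boundary persists for positive couplings when $bt>1$. For uniform signs it persists in mean square when $bt^2>1$ [4, 18].

By an *approximation scheme* we mean an algorithm that receives an instance and $\epsilon,\delta\in(0,1)$, runs in time polynomial in the input size, $1/\epsilon$ and $1/\delta$, and outputs $\widehat Z$ with
$$\Pr\big(|\log\widehat Z-\log Z|>\epsilon\big)\le\delta .$$
Our schemes are deterministic, so this probability is over the input alone. Parameters such as $\Delta,\beta,a,\gamma$ are constants, and the exponent of the running time depends on them. Real inputs are assumed to be available to any requested precision.

**Theorem 2.3** *Let the signs come from an $(a,\gamma)$-source.*

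1. *If $\rho<1$, there is a deterministic approximation scheme for $Z$. It needs no information about the source other than a bound on $\rho$.*
2. *If the signs are independent and their means are given to the algorithm, the weaker condition $(abt)^2+\gamma bt^2<1$ suffices.*

The proof also handles unbounded couplings and sparse random graphs.

**Corollary 2.4** *Let the $J_e$ be i.i.d., symmetric and square integrable, let $\theta=\mathbb E\tanh^2J_e$, and let the fields be fixed in advance.*

1. *If $b\theta<1$, there is a deterministic approximation scheme on all graphs of maximum degree $b+1$.*
2. *If $d\theta<1$, there is one on $G(n,d/n)$ with polynomial expected running time. Here probability and expectation are also over the graph.*

Allowing dependent signs lets us condition on spins drawn from $\mu$, and this gives a sampler.

**Theorem 2.5** *Let the signs come from an $(a,1)$-source, and suppose that*
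$$\rho':=abt+t\sqrt b+2bt^2<1.$$
*There is a randomized algorithm, polynomial in the input size, $1/\epsilon$ and $1/\delta$, whose output law is within total variation distance $\epsilon$ of $\mu$ with probability at least $1-\delta$ over the signs.*

The next theorem shows that the coefficient of the term $abt$ is optimal.

**Theorem 2.6** *For every $A>1$ there is $B>0$ with the following property. Fix $\Delta$, $\beta>0$ and a rational $a\in(0,1]$ such that $a\Delta\beta\ge A$ and $\Delta\beta^2\le B$. Let $h=0$. Let each coupling independently equal $-\beta$ with probability $(1+a)/2$, and $\beta$ otherwise. Unless NP = RP, no randomized polynomial-time algorithm approximates $Z$ within a factor $2$, with probability at least $3/4$ over the couplings and its own coins, for every graph of maximum degree $\Delta$.*

**Corollary 2.7** *Fix $K>0$ and a rational $p\in[0,\frac12]$. Take an arbitrary instance with maximum degree $\Delta$ and $|J_e|\le K/\Delta$, and flip each sign independently with probability $p$. For every sufficiently large fixed $\Delta$:*

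1. *If $(1-2p)K<1$, there are a deterministic approximation scheme and a sampler as in Theorem 2.5. Both see only the perturbed instance.*
2. *If $(1-2p)K>1$, there is no approximation scheme unless NP = RP.*

Indeed, here $\rho\le\rho'\le(1-2p)K+K/\sqrt\Delta+2K^2/\Delta$, while $\Delta\beta^2=K^2/\Delta$.

Finally, we consider larger spin spaces. Weitz asked whether his comparison with the tree extends to them, and there are obstructions in the worst case [15, 21]. The gain from randomness extends nonetheless.

Let the spins lie in $\mathbb Z_q$, and let the fields $h_v:\mathbb Z_q\to\mathbb R$ be arbitrary. Each *factor* $F$ involves a set $V_F$ of at most $k$ vertices and has an energy $W_F:\mathbb Z_q^{V_F}\to\mathbb R$ with $\operatorname{osc}W_F:=\max W_F-\min W_F\le\beta$. Each vertex lies in at most $\Delta$ factors. After these data are fixed, every pair $(F,v)$ with $v\in V_F$ receives a random shift $\omega_{F,v}\in\mathbb Z_q$. The weight of $\sigma$ is
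$$\exp\Big(\sum_vh_v(\sigma_v)+\sum_FW_F\big((\sigma_v+\omega_{F,v})_{v\in V_F}\big)\Big).$$

**Theorem 2.8** *Suppose that the conditional law of each shift, given all the others, is within total variation distance $a$ of uniform. If*
$$8kq^{k/2}\beta\,\big(\sqrt\Delta+2a\Delta\big)<1,$$
*then there is a deterministic approximation scheme for $Z$.*

For fixed $q$ and $k$ and uniform shifts, this allows $\beta$ of order $\Delta^{-1/2}$ on every hypergraph. Examples include $k$-spin glasses and soft constraints with randomly negated literals.

## 3 A sign-averaged tree recursion

It is convenient to work with
$$x_v(I)=\frac12\log\frac{\mu(\sigma_v=1)}{\mu(\sigma_v=-1)} .$$
Fix an order on the vertices, independent of the signs. Let $u_1,\dots,u_d$ be the neighbors of $v$ in this order. Write $\omega_i$ and $\beta_i$ for the sign and magnitude of the edge $vu_i$, and put $t_i=\tanh\beta_i$. Define
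$$g_i(x)=\frac12\log\frac{\cosh(x+\beta_i)}{\cosh(x-\beta_i)}=\operatorname{artanh}(t_i\tanh x).$$
Then
$$|g_i|\le\beta_i,\qquad 0\le g_i'(x)=\frac{t_i(1-\tanh^2x)}{1-t_i^2\tanh^2x}\le t_i. \tag{2}$$

For $s\in\{\pm1\}^{[d]\setminus\{i\}}$, let $I^{i,s}$ be the instance on $G-v$ obtained by adding $s_j\beta_j$ to the field of $u_j$ for every $j\ne i$. For a given $s$, this instance does not depend on $\omega_1,\dots,\omega_d$. Let
$$S_i=\big\{s\in\{\pm1\}^{[d]\setminus\{i\}}:\ (s_1,\dots,s_{i-1})=\pm(\omega_1,\dots,\omega_{i-1})\big\}.$$
The coordinates after $i$ are unrestricted, so $S_i$ is determined by $\omega_1,\dots,\omega_{i-1}$. We write $\operatorname{avg}$ for a uniform average.

**Theorem 3.1** *For every instance and every vertex $v$,*
$$x_v(I)=h_v+\sum_{i=1}^d\omega_i\ \operatorname*{avg}_{s\in S_i}\ g_i\big(x_{u_i}(I^{i,s})\big). \tag{3}$$

**Proof:** For $s\in\{\pm1\}^d$, let $\Phi(s)$ be the logarithm of the partition function on $G-v$ after $s_j\beta_j$ is added to the field of every $u_j$. This amounts to splitting $v$ into $d$ copies and fixing each copy separately. With $\omega=(\omega_1,\dots,\omega_d)$,
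$$x_v(I)=h_v+\tfrac12\big(\Phi(\omega)-\Phi(-\omega)\big). \tag{4}$$

Let $\partial_i\Phi$ be half the difference between the values of $\Phi$ at $s_i=1$ and $s_i=-1$, viewed as a function of the other coordinates. Adding $\pm\beta_i$ to the field of $u_i$ multiplies the partition function of $I^{i,s}$ by $\cosh(x\pm\beta_i)/\cosh x$, where $x=x_{u_i}(I^{i,s})$. Hence
$$\partial_i\Phi(s)=g_i\big(x_{u_i}(I^{i,s})\big). \tag{5}$$

For $y\in\{\pm1\}^d$, put $\Phi_i(y)=\operatorname{avg}_{s_{>i}}\Phi(y_{\le i},s_{>i})$. Then $\Phi_d=\Phi$, the function $\Phi_0$ is constant, and
$$\Phi_i(y)-\Phi_{i-1}(y)=y_i\operatorname*{avg}_{s_{>i}}\partial_i\Phi(y_{<i},s_{>i}).$$
Sum over $i$, once with $y=\omega$ and once with $y=-\omega$, and substitute in (4). The constant $\Phi_0$ cancels, and (5) gives (3). $\square$

We truncate the recursion as follows. Set $x_v^{(0)}(I)=h_v$, and for $\ell\ge1$ set
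$$x_v^{(\ell)}(I)=h_v+\sum_{i=1}^d\omega_i\ \operatorname*{avg}_{s\in S_i}\ g_i\big(x^{(\ell-1)}_{u_i}(I^{i,s})\big). \tag{6}$$
Each call makes at most $d2^{d-1}$ further calls. Since the current vertex is deleted at each step, every chain of calls follows a self-avoiding walk. In particular, $x_v^{(\ell)}$ reads only the fields within distance $\ell$ of $v$.

**Remark:** On a tree, $x_{u_i}(I^{i,s})$ does not depend on $s$, and (3) is the usual tree recursion. Weitz's identity evaluates (4) along a single path from $-\omega$ to $\omega$ in the cube. Its $i$-th term then depends on all the $\omega_j$ with $j\neq i$.

## 4 Contraction in mean square: proof of Theorem 2.2

Define $w_0(G,v)=\sum_i\beta_i$. For $\ell\ge1$, define
$$w_\ell(G,v)=a\sum_{i=1}^dt_i\,w_{\ell-1}(G-v,u_i)+\Big(\gamma\sum_{i=1}^dt_i^2\,w_{\ell-1}(G-v,u_i)^2\Big)^{1/2}. \tag{7}$$
These numbers do not depend on the fields or the signs.

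**Lemma 4.1** *For every finite graph, all deterministic magnitudes and fields, and every $(a,\gamma)$-source,*
$$\|x_v-x_v^{(\ell)}\|\le w_\ell(G,v).$$

**Proof:** We use induction on $\ell$, over all instances and sources at once. The case $\ell=0$ follows from (2) and (3). For $\ell\ge1$, subtracting (6) from (3) gives
$$x_v-x_v^{(\ell)}=\sum_i\omega_iD_i,\qquad D_i=\operatorname*{avg}_{s\in S_i}\Big[g_i\big(x_{u_i}(I^{i,s})\big)-g_i\big(x_{u_i}^{(\ell-1)}(I^{i,s})\big)\Big].$$

Condition first on $\omega_1,\dots,\omega_d$. The set $S_i$ is then fixed, each $I^{i,s}$ has deterministic fields, and the signs in $G-v$ form an $(a,\gamma)$-source. By the induction hypothesis, (2) and the triangle inequality, the conditional $L^2$ norm of $D_i$ is at most $t_iw_{\ell-1}(G-v,u_i)$. Averaging over the conditioning gives
$$\|D_i\|\le t_i\,w_{\ell-1}(G-v,u_i). \tag{8}$$

Now reveal the signs in the opposite order. Let $\mathcal F_i$ be generated by all the signs in $G-v$ together with $\omega_1,\dots,\omega_i$. The variable $D_i$ is $\mathcal F_{i-1}$-measurable. With $m_i=\mathbb E[\omega_i\mid\mathcal F_{i-1}]$, write
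$$\sum_i\omega_iD_i=\sum_im_iD_i+\sum_i(\omega_i-m_i)D_i .$$
The first sum on the right has norm at most $a\sum_i\|D_i\|$. The terms of the second sum are martingale differences, so its squared norm equals
$$\sum_i\mathbb E\big[(1-m_i^2)D_i^2\big]\le\gamma\sum_i\|D_i\|^2 .$$
Together with (8), these two bounds prove the lemma. $\square$

Suppose that $G$ has maximum degree at most $b+1$ and that all $\beta_e\le\beta$. Each $u_i$ has degree at most $b$ in $G-v$. Induction in (7) therefore gives $w_\ell(G,v)\le b\beta\rho^\ell$ whenever $v$ has degree at most $b$. A root of degree $b+1$ costs at most a further factor $(b+1)/b$. Thus
$$\|x_v-x_v^{(\ell)}\|\le\Delta\beta\rho^\ell. \tag{9}$$
By conditioning on the signs at the fixed vertices, (9) also holds after any prescribed configuration is imposed on a prescribed set of vertices.

**Proof of Theorem 2.2:** Absorb $\tau$ and $\tau'$ into the fields. The two resulting instances differ only in fields at distance at least $\ell-1$ from $v$, so they have the same value of $x_v^{(\ell-2)}$. By (9), their exact values of $x_v$ differ by at most $2\Delta\beta\rho^{\ell-2}$ in norm. The theorem follows because $p_v=(1+\tanh x_v)/2$ is $\frac12$-Lipschitz in $x_v$. $\square$

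## 5 Algorithmic implications

**Proof of Theorem 2.3, part 1:** List the vertices as $v_1,\dots,v_n$. Let $I_j$ be the instance obtained by fixing $v_1,\dots,v_{j-1}$ to $+1$. Computing the probability of the all-plus configuration by the chain rule gives
$$\log Z=\sum_eJ_e+\sum_vh_v+\sum_{j=1}^n\log\big(1+e^{-2x_{v_j}(I_j)}\big). \tag{10}$$
Define $\widehat Z$ by replacing each $x_{v_j}$ with $x_{v_j}^{(\ell)}$. The function $\log(1+e^{-2x})$ is $2$-Lipschitz, so (9) yields
$$\|\log\widehat Z-\log Z\|\le2n\Delta\beta\rho^\ell .$$
Take the least $\ell$ for which the right side is at most $\epsilon\sqrt\delta/2$. By Chebyshev's inequality, the error exceeds $\epsilon/2$ with probability at most $\delta$.

The number of calls is $O(n(\Delta2^\Delta)^\ell)$, which is polynomial in $n/(\epsilon\delta)$. By (2), one level of the recursion magnifies rounding errors by a factor of at most $\Delta$. Hence $O(\ell\log\Delta+\log(n/\epsilon))$ binary places keep the total rounding error below $\epsilon/2$. $\square$

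**Proof of Theorem 2.3, part 2:** We replace the uniform averages in Section 3 by averages under the known law. Let $P$ be the product law of $(\omega_1,\dots,\omega_d)$, with means $a_i$, and let $P^-$ be the law of its negative. Revealing one coordinate at a time gives
$$\Phi(\omega)-\mathbb E_P\Phi=\sum_i(\omega_i-a_i)\,\mathbb E_{s\sim P}\,\partial_i\Phi(\omega_{<i},s_{>i}),$$
$$\Phi(-\omega)-\mathbb E_{P^-}\Phi=-\sum_i(\omega_i-a_i)\,\mathbb E_{s\sim P^-}\,\partial_i\Phi(-\omega_{<i},s_{>i}).$$
Changing $P^-$ into $P$ one coordinate at a time gives
$$\tfrac12\big(\mathbb E_P\Phi-\mathbb E_{P^-}\Phi\big)=\sum_ia_i\,\mathbb E_{s\sim P,\ s'\sim P^-}\,\partial_i\Phi(s_{<i},s'_{>i}),$$
where $s$ and $s'$ are independent.

With (4) and (5), these identities form an exact recursion in the same quantities $x_{u_i}(I^{i,s})$. Truncate it as before. The error has the form
$$\sum_i(\omega_i-a_i)D_i+\sum_ia_iD_i'.$$
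Here $D_i$ and $D_i'$ are weighted averages of the errors in $g_i(x_{u_i}(I^{i,s}))$, so they are bounded as in (8). Moreover, $D_i$ is $\mathcal F_{i-1}$-measurable and $D'_i$ is $\mathcal F_0$-measurable.

The first sum has mean zero given $\mathcal F_0$, so the two sums are orthogonal. The two terms in (7) can therefore be combined as a sum of squares. This gives (9) with $\rho$ replaced by $((abt)^2+\gamma bt^2)^{1/2}$, and we finish as in part 1. $\square$

**Proof of Corollary 2.4:** Given the graph and the magnitudes, the signs form a $(0,1)$-source. Unrolling (7) gives
$$w_\ell(G,v)^2=\sum_{(z_0,\dots,z_\ell)}\Big(\prod_{j<\ell}\tanh^2J_{z_jz_{j+1}}\Big)\,w_0\big(G-\{z_0,\dots,z_{\ell-1}\},z_\ell\big)^2,$$
where the sum is over self-avoiding walks from $z_0=v$. The last factor involves only edges outside the walk. Consequently $\mathbb Ew_\ell^2=O((b\theta)^\ell)$ in the bounded-degree case, and
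$$\mathbb Ew_\ell^2\le(d\theta)^\ell(d+d^2)\,\mathbb EJ_e^2$$
on $G(n,d/n)$. The same bounds hold for every $I_j$ in (10), so a depth $\ell=O(\log(n/\epsilon\delta))$ suffices.

It remains to bound the running time on $G(n,d/n)$. A walk of length $r$ accounts for at most $\prod_{j<r}2^{N_j}$ calls, where $N_j$ counts the edges from $z_j$ to vertices outside $\{z_0,\dots,z_{j+1}\}$. The $N_j$ are binomial variables, independent of one another and of the edges of the walk, and $\mathbb E2^{N_j}\le e^d$. The expected number of calls at depth $r$ is thus at most $(de^d)^r$. $\square$

**Proof of Theorem 2.5:** Choose the spins of $v_1,\dots,v_n$ in order. At step $j$, compute $x_{v_j}^{(\ell)}$ with the earlier spins fixed to their chosen values, and set $v_j$ to $+1$ with probability $(1+\tanh x_{v_j}^{(\ell)})/2$. Let $\widehat\mu$ be the output law. Coupling this procedure with the exact one until they first disagree gives
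$$\mathbb E\,d_{\rm TV}(\mu,\widehat\mu)\le\frac12\sum_j\mathbb E\,\big|x_{v_j}(I^\tau)-x_{v_j}^{(\ell)}(I^\tau)\big|. \tag{11}$$
In the $j$-th term, $\tau$ is a configuration on $v_1,\dots,v_{j-1}$ drawn from $\mu=\mu_\omega$, and $I^\tau$ is the instance with $\tau$ imposed.

Since $\tau$ depends on the signs, we condition on it. This multiplies the law of $\omega$ by a factor proportional to $\mu_\omega(\tau)$. Flipping one sign changes every configuration weight by a factor between $e^{-2\beta}$ and $e^{2\beta}$. It therefore changes $\mu_\omega(\tau)$ by a factor between $e^{-4\beta}$ and $e^{4\beta}$. Given $\tau$ and all the other signs, the mean of a sign thus has absolute value at most
$$\tanh(\operatorname{artanh}a+2\beta)\le a+2t .$$
So, given $\tau$, the signs form an $(a+2t,1)$-source. By (9), the right side of (11) is at most $\frac12n\Delta\beta(\rho')^\ell$. Choose $\ell$ to make this at most $\epsilon\delta/2$ and apply Markov's inequality. Rounding is handled as before. $\square$

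## 6 A matching lower bound: proof of Theorem 2.6

As in [22, 23], we encode a maximum cut in the phases of bipartite gadgets. Our gadgets are dense, so that the noise averages out inside them.

We use the APX-hardness of maximum cut in graphs of maximum degree three [1]. It gives a constant $\zeta>0$ such that, for an $N$-vertex graph $H$ of maximum degree three, it is NP-hard to estimate
$$M(H)=\max_{\tau\in\{\pm1\}^{V(H)}}\Big(-\sum_{ij\in E(H)}\tau_i\tau_j\Big)=2\operatorname{maxcut}(H)-|E(H)|$$
within an additive error $\zeta N$.

*A variational problem.* Fix $\kappa\in(1,A)$. Let $S(u)$ be the entropy, in natural units, of a sign with mean $u$, and put $\psi(u)=S(u)+\kappa u^2/2$. Since $\psi'(u)=\kappa u-\operatorname{artanh}u$, the maximum of $\psi$ on $[-1,1]$ is attained at exactly two points $\pm y$, with $y>0$. Put
$$D(u)=\big||u|-y\big|,\qquad r(\eta)=\max_{|u|\le1}\big[\psi(u)-\psi(y)+3\kappa\eta D(u)\big].$$
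A maximizer $u_\eta$ satisfies $\psi(y)-\psi(u_\eta)\le3\kappa\eta$, so $D(u_\eta)\to0$ as $\eta\to0$. Hence $0\le r(\eta)\le3\kappa\eta D(u_\eta)=o(\eta)$. Fix $\eta\in(0,1)$ so that
$$\kappa(1+6\eta)\le A,\qquad r(\eta)\le\kappa\eta y^2\zeta/2 .$$

For $u,w\in[-1,1]^{V(H)}$, define
$$\Psi(u,w)=\sum_i\big[S(u_i)+S(w_i)-\kappa u_iw_i\big]-\kappa\eta\sum_{ij\in E(H)}u_iu_j .$$
We claim that
$$0\le\max\Psi-2N\psi(y)-\kappa\eta y^2M(H)\le Nr(\eta). \tag{12}$$
For the lower bound, take $u_i=-w_i=y\tau_i$ with $\tau$ optimal. For the upper bound, the inequality $-uw\le(u^2+w^2)/2$ shows that the $i$-th bracket is at most $\psi(u_i)+\psi(y)$. Rounding each $u_i$ to the nearer of $\pm y$ shows that
$$-\sum_{ij\in E(H)}u_iu_j\le y^2M(H)+3\sum_iD(u_i).$$
These two bounds give (12).

*The graph.* Let $m=\lfloor\kappa/(a\beta)\rfloor$. The hypotheses imply $\beta\le B$. Thus $m\to\infty$ and $a\beta m\to\kappa$ as $B\to0$. All $o(\cdot)$ terms below refer to this limit, and are uniform in $H$ and in the admissible $\Delta,\beta,a$.

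For large $m$ there is a bipartite graph $Q$ with $m$ vertices on each side and maximum degree at most $2\eta m$ such that, for all $\sigma,\sigma'\in\{\pm1\}^m$,
$$\Big|\sum_{kl\in E(Q)}\sigma_k\sigma'_l-\eta\sum_{k,l}\sigma_k\sigma'_l\Big|\le m^{3/2}.$$
To see this, include each edge independently with probability $\eta$. By Hoeffding's inequality, the displayed bound fails for some $\sigma,\sigma'$ with probability at most $2\cdot4^me^{-2m}$. The degree bound also fails with probability $o(1)$. The graph $Q$ is a constant of the reduction.

For every vertex $i$ of $H$, take a complete bipartite graph with sides $U_i$ and $W_i$ of size $m$. For every edge $ij$ of $H$, place a copy of $Q$ between $U_i$ and $U_j$. The resulting graph $G$ has $n=2mN$ vertices. Its maximum degree is at most $m(1+6\eta)\le A/(a\beta)\le\Delta$.

*The partition function.* Let $\overline Z$ be the partition function of $G$ when every coupling equals its mean $-a\beta$. Consider a configuration whose spins have average $u_i$ on $U_i$ and $w_i$ on $W_i$. The logarithm of its weight is
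$$-\kappa m\Big(\sum_iu_iw_i+\eta\sum_{ij\in E(H)}u_iu_j\Big)+o(m)N .$$
There are $(m+1)^{2N}$ possible vectors $(u,w)$, and they form a grid of mesh $2/m$. The number of configurations with a given vector is
$$\exp\Big(m\sum_i\big(S(u_i)+S(w_i)\big)+O(N\log m)\Big).$$
Since $S$ is uniformly continuous, it follows that
$$\log\overline Z=m\max\Psi+o(m)N. \tag{13}$$

For fixed $\sigma$, the sum $\sum_{uv\in E}(J_{uv}+a\beta)\sigma_u\sigma_v$ has at most $n\Delta/2$ independent centered terms, each ranging over an interval of length $2\beta$. By Hoeffding's inequality, its absolute value exceeds $2n\sqrt B$ with probability at most $2e^{-4n}$. A union bound over $\sigma$ shows that, with probability at least $0.99$,
$$|\log Z-\log\overline Z|\le2n\sqrt B=o(m)N. \tag{14}$$

Now take $B$ small enough. By (12), (13) and (14), any factor-$2$ approximation $\widehat Z$ of $Z$ then satisfies
$$\left|\frac{m^{-1}\log\widehat Z-2N\psi(y)}{\kappa\eta y^2}-M(H)\right|\le\tfrac34\zeta N .$$
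The reduction builds $G$, draws the signs and runs the supposed algorithm. It estimates $M(H)$ within $\zeta N$ with probability greater than $2/3$. Hence NP $\subseteq$ BPP, which implies NP = RP. $\square$

## 7 Larger spin spaces: proof of Theorem 2.8

We repeat the argument of Sections 3 and 4. As in the recursion of Gamarnik and Katz [12], different spin values lead to different subinstances.

Let $x_v(c)=\log\mu(\sigma_v=c)$, regarded up to an additive constant. Let $F_1,\dots,F_d$ be the factors containing $v$, and put $\omega_i=\omega_{F_i,v}$. For $s\in\mathbb Z_q^d$, delete $v$ and freeze its argument in each $W_{F_i}$ to $s_i$. Let $\Phi(s)$ be the logarithm of the resulting partition function. Then
$$x_v(c)=h_v(c)+\Phi(\omega_1+c,\dots,\omega_d+c).$$

For $s\in\mathbb Z_q^{[d]\setminus\{i\}}$, let $I^{i,s}$ be the instance in which $F_i$ is removed and the other factors at $v$ are frozen according to $s$. Let $\pi$ be its marginal on $U=V_{F_i}\setminus\{v\}$. For $r\in\mathbb Z_q$, put
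$$M^{i,s}(r)=\log\sum_{\tau\in\mathbb Z_q^U}\pi(\tau)\exp W_{F_i}\big(r,(\tau_u+\omega_{F_i,u})_{u\in U}\big).$$
As a function of its $i$-th coordinate, $\Phi$ equals $M^{i,s}$ plus a constant. The telescoping in Theorem 3.1 therefore gives, up to a constant independent of $c$,
$$x_v(c)=h_v(c)+\sum_{i=1}^d\ \operatorname*{avg}_{s\in S_i^c}\Big[M^{i,s}(\omega_i+c)-\operatorname*{avg}_rM^{i,s}(r)\Big], \tag{15}$$
where $S_i^c=\{s:\ s_j=\omega_j+c\text{ for all }j<i\}$.

By the chain rule, $\pi$ is determined by at most $q^{k-1}$ single-vertex marginals. Each is taken in $I^{i,s}$ with an initial segment of $U$ fixed to prescribed values. Thus (15) is a recursion with bounded branching. Truncate it at depth $\ell$ by returning the field of the current vertex.

Let $E_\ell$ be the supremum of $\|\operatorname{osc}(x_v-x_v^{(\ell)})\|$ over all admissible instances, vertices and laws of the shifts. Then $E_0\le\Delta\beta$. The condition on the shifts survives conditioning and, by convexity, the omission of some shifts. So the bound $E_{\ell-1}$ applies to every recursive call, after we condition on the shifts at $v$ and at the fixed vertices.

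Let $\widehat\pi$ be the resulting estimate of $\pi$. Let $X$ be the largest oscillation error among the calls used to form it. Then $\|X\|\le q^{(k-1)/2}E_{\ell-1}$, also conditionally on the shifts at $v$. The function $L=\log(\widehat\pi/\pi)$ satisfies $|L|\le kX$.

Interpolate between $\pi$ and $\widehat\pi$ by $\pi_\lambda\propto\pi e^{\lambda L}$. The derivative of $M^{i,s}(r)$ with respect to $\lambda$ is the difference between the means of $L$ under two distributions: the tilt of $\pi_\lambda$ by $e^{W_{F_i}}$, and $\pi_\lambda$ itself. Their total variation distance is at most $1-e^{-\beta}\le\beta$. Hence the error in $M^{i,s}(r)$ is at most $\beta\operatorname{osc}L\le2k\beta X$, for every $r$.

Fix $c$. The error in the sum in (15) can be written as $\sum_iD_i(\omega_i+c)$, where each function $D_i:\mathbb Z_q\to\mathbb R$ has average zero. This function is determined by the shifts away from $v$ and by $\omega_1,\dots,\omega_{i-1}$. With $D_i^*=\max_r|D_i(r)|$, we have
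$$\|D_i^*\|\le4k\beta q^{(k-1)/2}E_{\ell-1}.$$
Given those same shifts, the mean of $D_i(\omega_i+c)$ has absolute value at most $2aD_i^*$. Splitting into a drift and a martingale, as in Lemma 4.1, gives
$$\Big\|\sum_iD_i(\omega_i+c)\Big\|\le\big(2a\Delta+\sqrt\Delta\big)\,4k\beta q^{(k-1)/2}E_{\ell-1}.$$
Passing to the oscillation over $c$ costs a factor of at most $2\sqrt q$. Therefore
$$E_\ell\le8kq^{k/2}\beta\big(\sqrt\Delta+2a\Delta\big)E_{\ell-1}.$$

By hypothesis, $E_\ell$ decays exponentially. The error in a normalized log-marginal is at most the oscillation error. We can thus estimate the probability of the all-zero configuration by the chain rule, and conclude as in the proof of Theorem 2.3. $\square$

## 8 Future research

For independent signs of mean $a$, the zero-field fixed point on the tree is linearly stable when $abt<1$ and $bt^2<1$. Theorem 2.3 covers the part of this region where $(abt)^2+(1-a^2)bt^2<1$. It would be interesting to know whether the whole region is tractable on every graph.

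A second question is whether approximate counting becomes hard for unbiased signs once $bt^2>1$. Our reduction stores the input in the means of the couplings, so it gives nothing in that case.

Finally, the exponent in our running time grows with $\Delta$, because (3) averages over up to $2^{\Delta-1}$ sign patterns. Lemma 4.1 itself has no degree restriction. This suggests looking for a faster way to evaluate the same recursion.
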